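\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Target-Based Q-Learning in Arbitrary Environments:\\ Convergence and Minimax Regret under Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target variables were introduced to stabilize Q-learning with nonlinear function approximation, but existing guarantees need further structure in the function class, the dynamics or the data. We give target-based Q-learning algorithms that need only a class $\F$ containing the optimal action-value function $Q^*$. They run on one trajectory of an arbitrary discounted environment, without resets, mixing, state coverage or Bellman completeness.

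Our first algorithm converges almost surely along the trajectory with an averaging, double or periodic target, under any adaptive behavior that gives each action probability at least $1/C$. The $p$-th powers of its errors have a finite expected sum when $p\ge2$ and $\gamma^pC<1$, and no algorithm can guarantee this for any other $p$. Our second algorithm chooses its own actions. With a matching lower bound, it shows that the minimax regret with $A$ actions is $T^{\kappa}(\ln|\F|)^{1-\kappa}$ up to logarithmic factors, where $\kappa=\max\{1/2,\ \ln A/\ln(A/\gamma)\}$. Thus realizability alone yields the square-root regret exponent of contextual bandits exactly when $\gamma\le1/A$.
\end{abstract}

\section{Introduction}

Deep Q-learning~\cite{mnih} computes its regression labels from a second copy of its parameters:
\[
\theta_{t+1}=\theta_t+\alpha\Big(r_t+\gamma\max_aQ(s_{t+1},a;\theta'_t)-Q(s_t,a_t;\theta_t)\Big)\nabla_\theta Q(s_t,a_t;\theta_t).
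\]
The target variable $\theta'_t$ is meant to counter the instability of bootstrapping. That instability is present even when the true value function is representable. It occurs off-policy with linear approximation~\cite{baird} and on-policy with nonlinear approximation~\cite{tvr}.

Lee and He~\cite{leehe} analyzed three target rules, called averaging, double and periodic. They proved convergence for the evaluation of a fixed policy, with linear features and independent samples from its stationary distribution. They presented this as a step toward Q-learning with general nonlinear approximation. In that setting the class has no useful geometry, the backup contains a maximum, and the data come from a policy that changes with the estimates. We ask whether a target-based method can learn there if we assume only that the class contains $Q^*$, and how well any method can do.

We answer both questions. Our online and target variables are probability weights on the class, updated by one-step temporal-difference (TD) errors. The target has a specific job: it makes the value used for bootstrapping identical to the prediction made at the next step. A wrong bootstrap value may then take weight away from $Q^*$, but $Q^*$ earns it back when that prediction is checked. This leads to two results.
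\begin{itemize}
\item \emph{Centered Q-learning} converges to $Q^*$ along the trajectory, for each of the three target rules, every discount factor and every countable class. It allows $\epsilon$-greedy behavior and never uses the action probabilities. We also determine exactly which powers of the error can be made summable (Theorems~\ref{thm:conv} and~\ref{thm:sharp}).
\item \emph{Exploring double Q-learning} attains the minimax regret under realizability, up to logarithmic factors, for every fixed $\gamma$ and $A$. The exponent has a phase transition at $\gamma A=1$ (Theorems~\ref{thm:regret} and~\ref{thm:minimax}).
\end{itemize}
Both upper bounds tolerate approximation error, so they apply to bounded neural networks through a cover. These are statistical results. The algorithms keep one weight per function, and we claim neither efficiency for large classes nor convergence of the gradient update above.

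\textbf{Related work.} Linear Q-learning converges under a condition relating the behavior policy to the greedy policies~\cite{melo}, which holds in our notation when $\gamma^2C<1$. With suitably tempered adaptive behavior its iterates are known to stay bounded~\cite{meyn,liuxie}. Target networks combined with regularization or truncation give stability up to a bias or an approximation error~\cite{zhang,chen}. Other analyses of targets rest on spectral conditions~\cite{fellows,lee26}. For general classes, Xie and Jiang~\cite{xie} learn from realizability alone, given independent data whose distribution dominates every transition law. Van der Laan and Kallus~\cite{vdl} replace completeness by occupancy reweighting. Online algorithms that use only realizability of the class assume structure such as low Bellman rank~\cite{jiang,dong}.

Without structure, episodic learning costs a number of samples exponential in the horizon~\cite{kal}, and policy search from complete trajectories succeeds at such a cost~\cite{kmn}. Our regret lower bound uses a tree, as in~\cite{kal}, with an added charge for inspecting a leaf. The threshold $\gamma^2A=1$ appears in open-loop planning with a simulator~\cite{olop}, where exploration is not charged. For contextual bandits, realizability gives regret $O(\sqrt{AT\ln|\F|})$~\cite{agarwal,foster}. In general environments, Kim and Lee~\cite{kim} recently gave a model-free agent that is asymptotically $\epsilon$-optimal. It predicts multi-step returns and needs a grain-of-truth condition on the returns of its own policy. Our assumption concerns only $Q^*$, which does not depend on the agent. To our knowledge, neither the convergence theorem nor the minimax regret exponent was known.

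Several ingredients have precedents. Choosing predictions so that a weighted pool of bets cannot gain is defensive forecasting~\cite{vovk}. Schapire and Warmuth~\cite{sw} telescope TD errors along one sequence, for linear prediction with squared loss. Interleaved learners are a standard remedy for delayed feedback~\cite{wo}, and $L^p$ analyses of value iteration appear in~\cite{munos}. Our exploration rule draws on inverse gap weighting~\cite{abe,foster}, exploration in bursts~\cite{lh} and the follow-on trace of emphatic TD~\cite{etd}.

\section{Preliminaries}

\paragraph{Notation} We write $x_+=\max\{x,0\}$, and $\|\cdot\|_\infty$ for the supremum over states and actions.

\subsection{Markov Decision Process (MDP)}
An MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A<\infty$ actions, a discount factor $\gamma\in(0,1)$ and an unknown kernel $P(dr,ds'\,|\,s,a)$. Rewards are scaled to lie in $[0,1-\gamma]$. The function $Q^*$ then takes values in $[0,1]$ and satisfies
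\begin{equation}\label{eq:bellman}
Q^*(s,a)=\E[r+\gamma V^*(s')\,|\,s,a],\qquad V^*(s)=\max_aQ^*(s,a).
\end{equation}
We impose nothing on $P$, and no state needs to recur. Taking the whole history as the state covers partially observed and nonstationary environments.

The learner sees one trajectory $s_1,a_1,r_1,s_2,\dots$. Let $\HH_t$ contain everything up to the arrival at $s_t$, and let $\HH_t^+$ also contain the choices made at time $t$. Given $\HH_t^+$, the pair $(r_t,s_{t+1})$ has law $P(\cdot\,|\,s_t,a_t)$.

\subsection{General Function Approximation}
The learner is given a countable class $\F$ of measurable functions $f:\mathcal S\times\mathcal A\to[0,1]$ and a positive probability vector $w_0$ on $\F$. Put
\[
L_f=\ln(1/w_0(f)),\qquad \zeta_f=\|f-Q^*\|_\infty .
\]
\emph{Realizability} means that $Q^*\in\F$. For a finite class with uniform weights, $L_f=\ln|\F|$.

\subsection{Reinforcement Learning (RL) Problem}
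On reaching $s_t$, the learner predicts a vector $q_t\in[0,1]^{\mathcal A}$. We set $v_t=\max_aq_t(a)$. The prediction error and the regret are
\[
\Err_t=\max_a|q_t(a)-Q^*(s_t,a)|,\qquad
\Reg_T=\E\sum_{t=1}^T\Delta_t,\quad\text{where }\Delta_t=V^*(s_t)-Q^*(s_t,a_t).
\]
By~\eqref{eq:bellman}, $\Reg_T$ differs by at most one from $\E\sum_{t\le T}[(1-\gamma)V^*(s_t)-r_t]$, the discounted regret of~\cite{liusu}.

\subsection{Target-Based Updates of Weights}
Both of our methods follow Algorithm~\ref{alg:template}. They keep online weights $w_t$ and target weights $w'_t$ on $\F$. At each step, every $f$ places a signed bet $b_t(f)$ on the coming TD error. The bets must be \emph{balanced}:
\begin{equation}\label{eq:balance}
\sum_{f\in\F}w'_t(f)\,b_t(f)=0 .
\end{equation}

\begin{algorithm}[h]
\caption{Target-Based Q-Learning on Weights}\label{alg:template}
\begin{algorithmic}[1]
\State Set $w_1=w'_1=w_0$ and compute $q_1$ at $s_1$ from $w'_1$
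\For{$t=1,2,\dots$}
\State Choose $a_t$ and balanced bets $b_t$, then observe $r_t$ and $s_{t+1}$
\State Form $w'_{t+1}$ by the target rule and compute $q_{t+1}$ at $s_{t+1}$ from $w'_{t+1}$
\State Let $\delta_t=r_t+\gamma v_{t+1}-q_t(a_t)$
\State Let $w_t^+(f)=w_t(f)+w'_t(f)\,b_t(f)\,\delta_t$ for all $f\in\F$
\EndFor
\end{algorithmic}
\end{algorithm}

The three rules of~\cite{leehe} take the following form, with an integer lag $K\ge1$.
\begin{itemize}
\item \emph{Averaging:} $w_{t+1}=w_t^+$ and $w'_{t+1}=w'_t+(w_t-w'_t)/K$.
\item \emph{Double:} $w_2=w'_2=w_0$ and $w_{t+2}=w'_{t+2}=w_t^+$. Two learners take turns, and each bootstraps from the other. For this rule we set $K=1$.
\item \emph{Periodic:} $w_{t+1}=w_t^+$, with $w'_{t+1}=w_t$ if $K$ divides $t$ and $w'_{t+1}=w'_t$ otherwise.
\end{itemize}
Under each rule $w'_{t+1}$ is available before $\delta_t$. Hence the same vector $q_{t+1}$ can supply the bootstrap value at time $t$ and the prediction at time $t+1$. In deep Q-learning, by contrast, the target supplies only the former.

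\section{Centered Q-Learning (C-Q)}

We first let the actions come from any behavior that keeps exploring. It may depend on the estimates and may be unknown to the learner.

\begin{assumption}\label{ass:explore}
There is a constant $C$ such that $\PP[a_t=a\,|\,\HH_t]\ge1/C$ for all $t$ and $a$.
\end{assumption}

For example, $\epsilon$-greedy behavior has $C=A/\epsilon$. Fix an exponent $p\ge2$ and a step-size $\alpha>0$, and let $\psi_p(u)=\sgn(u)|u|^{p-1}$. C-Q is Algorithm~\ref{alg:template} with
\begin{equation}\label{eq:cq}
q_t(a)=\argmin_{q\in\mathbb R}\sum_{f}w'_t(f)\,|f(s_t,a)-q|^p,\qquad
b_t(f)=\alpha\,\psi_p\big(f(s_t,a_t)-q_t(a_t)\big).
\end{equation}
The minimizer is unique and lies in $[0,1]$. Its optimality condition is exactly~\eqref{eq:balance}.

For $p=2$ the prediction is the weighted mean, and C-Q is a multiplicative form of linear Q-learning with the members of $\F$ as features. A larger $p$ handles the mismatch between the greedy action and the behavior. An error in $q_{t+1}$ enters the previous update with a factor $\gamma$, and is then checked with probability at least $1/C$. In $p$-th powers, the check outweighs the damage once $\gamma^p<1/C$.

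\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{ass:explore} holds. Choose $p\ge2$ with $\rho:=\gamma C^{1/p}<1$, and let $\alpha\le(1-\rho)/(12K)$. Under any of the three target rules, C-Q satisfies, for every $f\in\F$ and every $T$,
\[
\Big(\E\sum_{t=1}^T\Err_t^p\Big)^{1/p}\le C^{1/p}\left[\Big(\frac{4L_f}{\alpha(1-\rho)}\Big)^{1/p}+\frac{2+5\zeta_fT^{1/p}}{1-\rho}\right].
\]
In particular, if $Q^*\in\F$, then $\E\sum_{t=1}^\infty\Err_t^p<\infty$ and $\Err_t\to0$ with probability one.
\end{theorem}

A suitable $p$ exists for every $\gamma$ and $C$. As in Solomonoff's theorem for sequence prediction~\cite{solomonoff}, the total error grows only with the logarithm of the inverse prior weight of the truth. Here, however, the class describes values and need not describe the environment. The proof is in Appendix~\ref{app:conv}, which also derives the following consequence for control.

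\begin{corollary}\label{cor:greedy}
In Theorem~\ref{thm:conv}, let $Q^*\in\F$ and let $a_t$ be $\epsilon$-greedy for $q_t$. Let $V_t=\E[\sum_{k\ge0}\gamma^kr_{t+k}\,|\,\HH_t]$ be the value of the learning agent. Then $\limsup_t\,(V^*(s_t)-V_t)\le\epsilon/(1-\gamma)$ with probability one.
\end{corollary}

\begin{remark}[Parametric classes]
Suppose that $Q^*$ belongs to a $[0,1]$-valued family that is Lipschitz, in $\|\cdot\|_\infty$, in a parameter from a bounded subset of $\mathbb R^n$. Let $\F$ be the union of $2^{-j}$-nets of the family, with mass $2^{-j}$ spread over the $j$-th net. Taking $j=\lceil\log_2T\rceil$ in the theorem gives $\E\sum_{t\le T}\Err_t^p=O(n\ln T)$.
\end{remark}

\begin{remark}[Unknown $C$]
One may put weights on pairs $(f,p)$ with $p=2,3,\dots$, let each pair bet with its own $\psi_p$, and define $q_t(a)$ as the value that balances these bets. The proof uses only balance and the bet of one index. So for any $\alpha<(1-\gamma)/(12K)$, this single algorithm has $\Err_t\to0$ under realizability for every finite $C$.
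\end{remark}

Neither condition on $p$ can be weakened, by any algorithm, even for a class of two functions.

\begin{theorem}\label{thm:sharp}
Let $C\ge A\ge2$ and $p>0$. Suppose that $p<2$ or $\gamma^pC\ge1$. There are two MDPs on the same state space, and a behavior satisfying Assumption~\ref{ass:explore}, such that every prediction algorithm has $\E\sum_{t=1}^\infty\Err_t^p=\infty$ in at least one of them.
\end{theorem}

The constructions are given in Appendix~\ref{app:sharp}.

\section{Exploring Double Q-Learning (ED-Q)}

Constant exploration causes linear regret, while reducing it forces $p$ to grow in Theorem~\ref{thm:conv}. ED-Q avoids this by checking each bootstrap value only as much as the previous update relied on it.

The algorithm carries a \emph{tolerance} $\tau_t$. It ignores errors well below the tolerance and caps the bets at $\lambda\tau_t^m$. Because of discounting, the next step can work with a tolerance larger by a factor $g<1/\gamma$. An action that looks inferior can be given a still larger one, since its error matters only after it exceeds the estimated gap. Such an action is tested rarely, with larger bets.

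Formally, choose parameters satisfying
\begin{equation}\label{eq:params}
m\ge1,\qquad 1\le g<1/\gamma,\qquad \nu>\gamma,\qquad \mu:=A\nu g^{1-m}<1 .
\end{equation}
This is possible whenever $m\ge1$ and $A\gamma^m<1$. Choose also base tolerances $\omega_0\ge\omega_1\ge\dots>0$. Put $\lambda=(1-\gamma g)/2$ and
\[
h_\tau(u)=\sgn(u)\min\big\{(|u|-(1-\lambda)\tau)_+,\ \lambda\tau^m\big\},\qquad
B_t(a,q,\tau)=\sum_fw'_t(f)\,h_\tau\big(f(s_t,a)-q\big).
\]
ED-Q is Algorithm~\ref{alg:template} with the double rule, $\tau_0=\omega_0$, and the two procedures in Algorithm~\ref{alg:edq}.

\begin{algorithm}[h]
\caption{Exploring Double Q-Learning (ED-Q), time $t$}\label{alg:edq}
\begin{algorithmic}[1]
\Procedure{Predict}{}
\State Let $\sigma_t=g\tau_{t-1}$
\State Let $v_t$ be the largest $v\in[0,1]$ such that $B_t(a,v,\sigma_t)=0$ for some $a$
\State For each $a$, let $q_t(a)$ be the largest $q\in[0,v_t]$ such that $B_t(a,q,\sigma_t+v_t-q)=0$
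\State For each $a$, let $\tau_t(a)=\sigma_t+v_t-q_t(a)$
\EndProcedure
\Procedure{Act}{}
\State Select at most one action to test, selecting $a$ with probability $\nu\,(\tau_{t-1}/\tau_t(a))^m$
\If{an action $a$ is selected}
\State Set $a_t=a$, $\tau_t=\tau_t(a)$ and $b_t(f)=h_{\tau_t}(f(s_t,a)-q_t(a))$
\Else
\State Take $a_t$ greedy for $q_t$, and set $\tau_t=\omega_t$ and $b_t=0$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

These steps are well defined. The function $B_t(a,q,\tau)$ is continuous in $(q,\tau)$ and nonincreasing in $q$. It is nonnegative at $q=0$ and nonpositive at $q=1$. Thus $v_t$ exists, and $B_t(a,v_t,\sigma_t)\le0$ for all $a$, with equality for some $a$. The intermediate value theorem gives each $q_t(a)$, and $\max_aq_t(a)=v_t$. The bets are balanced by construction. The test probabilities sum to at most $A\nu g^{-m}\le\mu<1$.

\begin{theorem}\label{thm:regret}
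In every MDP, for every $T$ and every $f\in\F$ with $2\zeta_f\le\lambda\omega_T$, ED-Q satisfies
\[
\Reg_T\le\frac{5g}{1-\mu}\sum_{t=0}^T\omega_t+\frac{4L_f+2}{\lambda(\nu-\gamma)\,\omega_T^m}.
\]
The same bound holds for $\E\sum_{t=1}^T|v_t-V^*(s_t)|$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. Under realizability, the choice $\omega_t=(t+1)^{-1/(m+1)}$ gives $\Reg_T=O((1+L_{Q^*})T^{m/(m+1)})$ for all $T$ at once. So a single agent has polynomially vanishing average regret in every environment whose $Q^*$ lies in a given countable class.

We now show that the tuned bound is optimal. For fixed $\gamma$ and $A$, define the minimax regret
\[
\mathfrak R(T,L)=\sup_{\mathcal S,\ \F:\ \ln|\F|\le L}\ \ \inf_{\text{algorithms}}\ \ \sup_{\text{MDPs with }Q^*\in\F}\Reg_T .
\]

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $A\ge2$, $T\ge3$ and $\ln T\le L\le T/A^2$.
\begin{enumerate}
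\item If $\gamma A<1$, then
\[
\frac{1-\gamma}{64}\sqrt{\frac{ATL}{\ln A}}\ \le\ \mathfrak R(T,L)\ \le\ \frac{68\sqrt{ATL}}{1-\gamma A}.
\]
\item If $\gamma A\ge1$ and $\kappa=\ln A/\ln(A/\gamma)$, then
\[
\frac{1-\gamma}{48A\ln T}\,T^\kappa L^{1-\kappa}\ \le\ \mathfrak R(T,L)\ \le\ \frac{100\,(2+\ln T)^2}{\gamma(1-\gamma)^2}\,T^\kappa L^{1-\kappa}.
\]
\end{enumerate}
The upper bounds are attained by ED-Q and require only $1\le L\le T$.
\end{theorem}

The lower bound explains the exponent. Finding a reward hidden at depth $D$ takes about $A^D$ costly inspections, while ignoring it loses about $\gamma^D$ per episode. The two costs meet when $(A/\gamma)^D$ is of order $T$. This effect dominates ordinary reward noise when $\gamma A>1$. In particular, the approach of $\kappa$ to one as $\gamma\to1$ cannot be avoided without further assumptions. The proof is in Appendix~\ref{app:minimax}. We do not claim that bootstrapping is the only way to attain this exponent.

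\section{Conclusion}

One-step Q-learning with an averaging, double or periodic target can be made to converge along a single trajectory for an arbitrary realizable class. The construction reuses the bootstrap value as the next prediction and measures errors with a large enough exponent. With an exploration rule tied to the size of the updates, the double target also attains the minimax regret up to logarithmic factors.

Three questions remain: whether the weights can be replaced by an optimization oracle at the same regret, what the exact logarithmic factors are when $\gamma A\ge1$, and whether one algorithm can keep these guarantees while adapting to structure such as low Bellman rank.

\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We begin with two lemmas on Algorithm~\ref{alg:template}, which also serve for ED-Q. Note that $|\delta_t|\le1$. Let $\chi_t(f)=w_t(f)/w'_t(f)$.

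\begin{lemma}\label{lem:weights}
Suppose that $|b_t(f)|\le\alpha$ for all $t$ and $f$, and put $\eta=2\alpha K$. Assume $\alpha\le1/2$ for the double rule and $\eta\le1/2$ for the other rules. Then $w_t,w'_t,w_t^+$ are positive probability vectors, $|\chi_t-1|\le\eta$ and $|b_t/\chi_t|\le1/2$. For the double rule, $\chi_t=1$.
\end{lemma}

\begin{proof}
We use induction on $t$. The bound on $\chi_t$ gives $|b_t/\chi_t|\le1/2$, so $w_t^+=w_t(1+b_t\delta_t/\chi_t)$ is positive. It has mass one by~\eqref{eq:balance}. This settles the double rule. For the averaging rule,
\[
|\chi_{t+1}-1|=\frac{|(1-1/K)(\chi_t-1)+b_t\delta_t|}{1+(\chi_t-1)/K}\le\frac{(1-1/K)\eta+\eta/(2K)}{1-1/(2K)}=\eta .
\]
For the periodic rule, a copy at time $t$ gives $|\chi_{t+1}-1|=|b_t\delta_t/\chi_t|\le2\alpha$. Each of the next $K-1$ steps changes $\chi$ by at most $\alpha$, as does each step before the first copy. Hence $|\chi-1|\le(K+1)\alpha\le\eta$.
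\end{proof}

Fix $f\in\F$ for the rest of the analysis, and write $L=L_f$ and $\zeta=\zeta_f$. Define
\[
e_t(a)=f(s_t,a)-q_t(a),\qquad e_t=e_t(a_t),\qquad d_t=\max_af(s_t,a)-v_t,\qquad c_t=b_t(f)/\chi_t(f).
\]

\begin{lemma}\label{lem:master}
Under the conditions of Lemma~\ref{lem:weights},
\[
\E\sum_{t=1}^T\Big[c_te_t-c_t^2-|c_t|\big(\gamma|d_{t+1}|+2\zeta\big)\Big]\le2L .
\]
\end{lemma}

\begin{proof}
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\sum_{t=1}^T(c_t\delta_t-c_t^2)\le\sum_{t=1}^T\ln\frac{w_t^+(f)}{w_t(f)}\le2L .
\]
The second inequality holds because weights are at most one and the sum telescopes. For the double rule it telescopes separately over odd and even times. Next,
\[
\delta_t=e_t-\gamma d_{t+1}+\xi_t,\qquad \xi_t:=r_t+\gamma\max_af(s_{t+1},a)-f(s_t,a_t).
\]
By~\eqref{eq:bellman}, $|\E[\xi_t\,|\,\HH_t^+]|\le2\zeta$. As $c_t$ is $\HH_t^+$-measurable, taking expectations proves the claim.
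\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Here $\eta=2\alpha K\le(1-\rho)/6$, so both lemmas apply. Let $Z=(\E\sum_{t\le T}|e_t|^p)^{1/p}$. Assumption~\ref{ass:explore} gives $\max_a|e_t(a)|^p\le C\,\E[|e_t|^p\,|\,\HH_t]$, and hence
\begin{equation}\label{eq:max}
\E\sum_{t=1}^T\max_a|e_t(a)|^p\le CZ^p .
\end{equation}
We have $|d_t|\le\max_a|e_t(a)|\le1$, so $\E\sum_{t\le T}|d_{t+1}|^p\le CZ^p+1$. By H\"older's inequality,
\[
\E\sum_{t=1}^T|e_t|^{p-1}\big(\gamma|d_{t+1}|+2\zeta\big)\le Z^{p-1}\big(\rho Z+1+2\zeta T^{1/p}\big).
\]
Also $c_te_t\ge\alpha|e_t|^p/(1+\eta)$, $|c_t|\le\alpha|e_t|^{p-1}/(1-\eta)$ and $|e_t|^{2p-2}\le|e_t|^p$. Insert these bounds in Lemma~\ref{lem:master} and multiply by $(1-\eta)/\alpha$:
\[
\Big[\frac{1-\eta}{1+\eta}-\frac{\alpha}{1-\eta}-\rho\Big]Z^p-\big(1+2\zeta T^{1/p}\big)Z^{p-1}\le\frac{2L}{\alpha}.
\]
The bracket is at least $1-3\eta-\rho\ge(1-\rho)/2$. With $Z_0=(2+4\zeta T^{1/p})/(1-\rho)$, we obtain
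\[
(Z-Z_0)_+^p\le Z^{p-1}(Z-Z_0)_+\le\frac{4L}{\alpha(1-\rho)} .
\]
By~\eqref{eq:max} and Minkowski's inequality, $(\E\sum_{t\le T}\Err_t^p)^{1/p}\le C^{1/p}Z+\zeta T^{1/p}$. This gives the stated bound. For $f=Q^*$ it does not depend on $T$. So $\sum_t\Err_t^p$ has finite mean and is finite almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
Telescoping~\eqref{eq:bellman} gives $V^*(s_t)-V_t=\E[\sum_{k\ge0}\gamma^k\Delta_{t+k}\,|\,\HH_t]$. Under $\epsilon$-greedy behavior, $\E[\Delta_j\,|\,\HH_j]\le\epsilon+2\Err_j$. Therefore $V^*(s_t)-V_t\le(\epsilon+2Y_t)/(1-\gamma)$, where $Y_t=\E[\sup_{j\ge t}\Err_j\,|\,\HH_t]$. This is a nonnegative supermartingale whose mean tends to zero by Theorem~\ref{thm:conv}. Hence $Y_t\to0$ almost surely.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The behavior draws actions independently. It gives action $1$ probability $1/C$ and spreads the rest evenly, which satisfies Assumption~\ref{ass:explore} because $C\ge A$.

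We construct MDPs labeled $+$ and $-$, with optimal functions $Q^\pm$. Let $\PP^\pm$ be the joint laws of the trajectory and the learner's random seed, and let $\Gamma_t=\max_a|Q^+(s_t,a)-Q^-(s_t,a)|$. Any prediction has error at least $\Gamma_t/2$ in one of the two MDPs. Thus
\begin{equation}\label{eq:twopoint}
\E^+\sum_t\Err_t^p+\E^-\sum_t\Err_t^p\ \ge\ 2^{-p}\int\sum_t\Gamma_t^p\ d(\PP^+\wedge\PP^-),
\end{equation}
where $\wedge$ denotes the minimum of two measures. We make the right side infinite.

\textbf{Case $p<2$.} The state at time $t$ is $t$. For every action, the reward is $1-\gamma$ times a Bernoulli variable with mean $1/2\pm u_t$, where $u_t=c\,t^{-1/p}$. The Kullback--Leibler divergence between the two laws is $O(\sum_tu_t^2)=O(c^2)$. For small $c>0$, Pinsker's inequality shows that $\PP^+\wedge\PP^-$ has mass at least $1/2$. Since $\Gamma_t\ge2(1-\gamma)u_t$ and $\sum_tu_t^p=\infty$, the right side of~\eqref{eq:twopoint} is infinite.

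\textbf{Case $\gamma^pC\ge1$.} The MDP runs a sequence of trials $j=1,2,\dots$ with lengths $k_j$. For each $k\ge3$ there are $\lfloor C^k/k^2\rfloor$ trials of length $k$, so that
\[
\sum_jC^{-k_j}\le\tfrac12,\qquad\sum_jk_jC^{-k_j}=\infty .
\]
Trial $j$ succeeds after $k_j$ consecutive uses of action $1$, and fails at the first other action. In both cases trial $j+1$ then begins. The state $(j,i)$ records that action $1$ has been used $i<k_j$ times in trial $j$. In MDP $+$, the step that completes a success pays $1-\gamma$. All other rewards in both MDPs are zero. Hence $\Gamma_t\ge(1-\gamma)\gamma^{k_j-i}$ when $s_t=(j,i)$.

The two laws agree on the event that all trials fail. By independence, the probability that trial $j$ fails at $(j,i)$ and all other trials fail is at least $C^{-i}(1-1/C)/2\ge C^{-i}/4$. So the integral in~\eqref{eq:twopoint} is at least
\[
\frac{(1-\gamma)^p}{4}\sum_j\sum_{i=0}^{k_j-1}C^{-i}\gamma^{p(k_j-i)}\ \ge\ \frac{(1-\gamma)^p}{4}\sum_jk_jC^{-k_j}=\infty .
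\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We keep the notation of Appendix~\ref{app:conv}. For $|u|\le1$ we have $|h_\tau(u)|\le\lambda\le1/2$. This follows from the second term in the minimum if $\tau\le1$, and from the first if $\tau>1$. So Lemma~\ref{lem:master} applies with $c_t=b_t(f)$. Define
\[
z_t=\lambda\tau_t^m,\qquad X_t=\sum_a\big(|e_t(a)|-\tau_t(a)\big)_+ .
\]
Since $\tau_t(a)\ge\tau_{t-1}$, induction gives $\tau_t\ge\omega_t$. Since $\tau_t\le g\tau_{t-1}+1$, all variables below are bounded for each $t$.

The next lemma bounds one summand of Lemma~\ref{lem:master} by a gain minus a bootstrap loss.

\begin{lemma}\label{lem:scalar}
Let $|e|\le1$, $d\ge0$, $\tau>0$, $2\zeta\le\lambda\tau$ and $b=h_\tau(e)$. Then
\[
be-b^2-|b|(\gamma d+2\zeta)\ \ge\ \lambda\tau^m(|e|-\tau)_+-\gamma|b|\,(d-g\tau)_+ .
\]
\end{lemma}

\begin{proof}
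The left side equals
\[
|b|\big(|e|-(1-\lambda)\tau-|b|\big)+|b|\big((1-\lambda)\tau-2\zeta-\gamma d\big).
\]
The first term is nonnegative by the definition of $h_\tau$. If $|e|>\tau$, then $\tau<1$ and $|b|=\lambda\tau^m\le\lambda\tau$, so this term is at least $\lambda\tau^m(|e|-\tau)$. For the second term, use $(1-\lambda)\tau-2\zeta\ge(1-2\lambda)\tau=\gamma g\tau$.
\end{proof}

\begin{lemma}\label{lem:gap}
For every $t$, $(|d_t|-\sigma_t)_+\le X_t$.
\end{lemma}

\begin{proof}
If $d_t\ge0$, let $a$ maximize $f(s_t,\cdot)$. Then $d_t-\sigma_t=e_t(a)-\tau_t(a)$. If $d_t<0$, let $a$ be greedy for $q_t$. Then $\tau_t(a)=\sigma_t$ and $-d_t\le q_t(a)-f(s_t,a)\le|e_t(a)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\emph{Step 1: errors beyond the tolerance.} Let $I_t$ indicate that a test occurs at time $t$. The test probabilities were chosen so that
\[
\E\big[I_tz_t(|e_t|-\tau_t)_+\,\big|\,\HH_t\big]
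=\sum_a\nu\Big(\frac{\tau_{t-1}}{\tau_t(a)}\Big)^m\lambda\tau_t(a)^m\big(|e_t(a)|-\tau_t(a)\big)_+=\nu z_{t-1}X_t .
\]
For $t\le T$ we have $2\zeta\le\lambda\omega_T\le\lambda\tau_t$. By Lemma~\ref{lem:scalar}, the $t$-th summand in Lemma~\ref{lem:master} is at least
\[
I_tz_t(|e_t|-\tau_t)_+-\gamma|c_t|\,(|d_{t+1}|-\sigma_{t+1})_+ .
\]
This also holds when $I_t=0$, since both quantities then vanish. For $t<T$, the subtracted term is at most $\gamma z_tX_{t+1}$, by Lemma~\ref{lem:gap} and $|c_t|\le z_t$. For $t=T$ it is at most one. Summing gives $(\nu-\gamma)\,\E\sum_{t=1}^Tz_{t-1}X_t\le2L+1$. As $z_{t-1}\ge\lambda\omega_T^m$,
\begin{equation}\label{eq:X}
\E\sum_{t=1}^TX_t\le\frac{2L+1}{\lambda(\nu-\gamma)\,\omega_T^m}.
\end{equation}

\emph{Step 2: size of the tolerance.} Using $m\ge1$ and $\tau_t(a)\ge g\tau_{t-1}$,
\[
\E[\tau_t\,|\,\HH_t]\le\omega_t+\nu\tau_{t-1}^m\sum_a\tau_t(a)^{1-m}\le\omega_t+\mu\tau_{t-1}.
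\]
Therefore
\begin{equation}\label{eq:tau}
\E\sum_{t=0}^T\tau_t\le\frac1{1-\mu}\sum_{t=0}^T\omega_t .
\end{equation}

\emph{Step 3: regret.} We have $d_t\le\sigma_t+X_t$ by Lemma~\ref{lem:gap}, and $|e_t|\le\tau_t(a_t)+X_t$ by definition. Hence
\[
\Delta_t\le2\zeta+d_t+\big(v_t-q_t(a_t)\big)-e_t\le2\zeta+2\tau_t(a_t)+2X_t .
\]
The number $\tau_t(a_t)$ equals $\tau_t$ on a test and $g\tau_{t-1}$ otherwise. Also $2\zeta\le\omega_t$. Thus
\[
\Delta_t\le\omega_t+2\tau_t+2g\tau_{t-1}+2X_t .
\]
The right side also bounds $|v_t-V^*(s_t)|$, which is at most $\zeta+g\tau_{t-1}+X_t$. Now sum over $t$ and use~\eqref{eq:X}, \eqref{eq:tau} and $g\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Upper Bounds}
Use uniform weights, $f=Q^*$ and a constant $\omega_t=\omega$. Since $L\ge1$, Theorem~\ref{thm:regret} gives
\begin{equation}\label{eq:tuned}
\Reg_T\le\frac{10\,gT\omega}{1-\mu}+\frac{6L}{\lambda(\nu-\gamma)\,\omega^m}.
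\end{equation}

If $\gamma A<1$, take $m=g=1$, $\nu=(\gamma+1/A)/2$ and $\omega=\sqrt{AL/T}$. Then $1-\mu=(1-\gamma A)/2$, $\nu-\gamma=(1-\gamma A)/(2A)$ and $\lambda\ge1/4$. So~\eqref{eq:tuned} is at most $(20+48)\sqrt{ATL}/(1-\gamma A)$.

If $\gamma A\ge1$, let $\beta=\ln A/\ln(1/\gamma)\ge1$, so that $\kappa=\beta/(\beta+1)$. Take
\[
\eta=\frac1{2+\ln T},\qquad\nu=\gamma^{1-\eta},\qquad g=\frac1\nu,\qquad m=\beta\,\frac{1+\eta}{1-\eta},\qquad\omega=\Big(\frac LT\Big)^{1/(\beta+1)} .
\]
Then $\mu=A\nu^m=A^{-\eta}$, and~\eqref{eq:params} holds. The inequality $1-x^\eta\ge\eta(1-x)$ on $[0,1]$ gives
\[
1-\mu\ge\eta/2,\qquad\lambda\ge\eta(1-\gamma)/2,\qquad\nu-\gamma\ge\gamma\eta(1-\gamma).
\]
Moreover $m-\beta=2\beta/(1+\ln T)$, so $\omega^{-m}\le e^2\omega^{-\beta}$. Finally, $T\omega=L\omega^{-\beta}=T^\kappa L^{1-\kappa}$. Since $\eta\le1/2$, the bound~\eqref{eq:tuned} is at most
\[
\Big(\frac{20}{\gamma\eta}+\frac{12e^2}{\gamma\eta^2(1-\gamma)^2}\Big)T^\kappa L^{1-\kappa}\le\frac{100\,T^\kappa L^{1-\kappa}}{\gamma\eta^2(1-\gamma)^2}.
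\]

\subsection{Lower Bounds}
In each part we give a family of at most $e^L$ MDPs, let $\F$ consist of their optimal functions, and bound the regret averaged over the family. The hypotheses imply $L\ge\ln T\ge1$ and $T\ge A^2$.

\textbf{Part 1.} This is the standard bandit argument~\cite{auer,agarwal}. Let
\[
N=\lfloor L/\ln A\rfloor\ge L/(2\ln A),\qquad n=\lfloor T/N\rfloor\ge\max\{A,\,T/(2N)\},\qquad\theta=\tfrac18\sqrt{A/n}.
\]
The MDP cycles through $N$ states regardless of the actions. State $i$ has a hidden action $u_i$, chosen uniformly and independently. The reward is $1-\gamma$ times a Bernoulli variable with mean $1/2+\theta\mathbf 1\{a=u_i\}$. There are $A^N\le e^L$ such MDPs, and every action other than $u_i$ has gap $(1-\gamma)\theta$.

Consider the first $nN$ steps. Fix $i$ and the other hidden actions, and let $n_a$ count the uses of $a$ in state $i$. Let $\E_a$ refer to $u_i=a$, and let $\E_0$ refer to the model with no bonus in state $i$. The Kullback--Leibler divergence of the latter law from the former is $-\frac12\ln(1-4\theta^2)\,\E_0n_a\le4\theta^2\E_0n_a$. By Pinsker's inequality, $\E_an_a\le\E_0n_a+n\theta\sqrt{2\E_0n_a}$. Averaging over $a$ gives
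\[
\frac1A\sum_a\E_an_a\le\frac nA+n\theta\sqrt{\frac{2n}A}\le\frac{3n}4 .
\]
So the average regret is at least $N(1-\gamma)\theta n/4\ge(1-\gamma)\sqrt{ATL/\ln A}/64$.

\textbf{Part 2.} Let $D$ be the largest integer with $(A/\gamma)^D\le T/L$, and let $N=\lfloor L/\ln T\rfloor\ge L/(2\ln T)$. Since $A/\gamma\le A^2\le T/L$, we have $1\le D\le\log_2T$.

The MDP consists of $N$ complete $A$-ary trees of depth $D$, visited cyclically. At an internal node, the action selects a child and the reward is zero. Tree $i$ has a hidden leaf $u_i$, chosen uniformly and independently. At a leaf, action $1$ is an \emph{inspection}, which pays $1-\gamma$ at $u_i$ and zero elsewhere. Every other action at a leaf pays $(1-\gamma)/2$. All actions at a leaf lead to the root of the next tree. There are $A^{DN}\le T^N\le e^L$ such MDPs.

Each pass through a tree lasts $D+1$ steps, and its continuation value does not depend on the actions. A failed inspection therefore has gap $(1-\gamma)/2$. A pass that does not inspect $u_i$ either leaves the path to $u_i$ or declines to inspect it. That step has gap at least $\gamma^D(1-\gamma)/2$.

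Each tree is traversed at least $n=\lfloor T/(N(D+1))\rfloor$ times. Since $N(D+1)\le2L/\ln2\le3L$ and $T/L\ge4$, we have $n\ge T/(6L)$. It follows that $n\gamma^D\ge A^D/6$.

Fix $i$, the learner's random seed and the other hidden leaves. Put $J=\lfloor A^D/2\rfloor\ge A^D/3$. Consider the auxiliary $T$-step run in which all inspections in tree $i$ fail. Let $U$ be the set of leaves in its first $J$ inspections of that tree, or in all of them if there are fewer. With probability at least $1/2$, $u_i\notin U$. On this event the true run agrees with the auxiliary run through the $J$-th inspection, or throughout if there are fewer. So it contains either $J$ failed inspections of tree $i$, or $n$ passes through that tree that do not inspect $u_i$.

Summing over the trees, the average regret is at least
\[
N\,\frac{1-\gamma}{4}\min\{J,\ n\gamma^D\}\ \ge\ \frac{(1-\gamma)\,L\,A^D}{48\ln T}.
\]
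By the maximality of $D$, $A^{D+1}=\big((A/\gamma)^{D+1}\big)^\kappa>(T/L)^\kappa$. This gives the stated bound. \qed

\end{document}
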